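# THE COMPLEXITY OF MONOTONE VECTOR VARIATIONAL INEQUALITY PROBLEMS: SCALARIZATION IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the cost mapping are needed to solve a monotone Lipschitz vector variational inequality when the number of variables is unrestricted. Fix an ordering cone whose dual has dimension $p\ge2$; for the Paretian order, $p$ is the number of criteria. Suppose that the mapping is $L$-Lipschitz, that its norm at the starting point is at most $LR$, and that a solution lies within distance $R$ of that point. Then, as $\varepsilon\to0$, finding a point with residual at most $\varepsilon$ takes $\Theta((LR/\varepsilon)^p)$ evaluations. The upper bound is attained by solving scalarized problems one at a time. The lower bound holds for all randomized methods, even without constraints. For strongly monotone problems with condition number $\kappa$ on sets of radius $R$, approximating the whole solution set within $R/3$ takes $\Theta(\kappa^p)$ evaluations. Finally, deciding solvability of monotone affine problems on polyhedra is NP-hard when the number of criteria is part of the input.

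**Keywords:** Vector variational inequality; monotone mappings; scalarization; oracle complexity; lower bounds; randomized methods.

## 1. Introduction

Consider a closed convex set $D\subseteq\mathbb R^n$, a convex cone $C\subsetneq\mathbb R^m$ with nonempty interior, and a mapping $G$ on $D$ whose values are $m\times n$ matrices. The *vector variational inequality problem* (VVI) asks for a point $x^*\in D$ with

$$\text{(VVI)}\qquad G(x^*)(y-x^*)\notin-\operatorname{int}C\quad\forall y\in D.$$

It includes the scalar variational inequality and the optimality conditions of vector optimization; see [8], [10]. The basic tool for solving it is scalarization: $x^*$ solves VVI exactly when

$$(\mathrm{VI}_q)\qquad\langle G(x^*)^\top q,y-x^*\rangle\ge0\quad\forall y\in D$$

for some nonzero weight $q$ in the dual cone $C^*$.

Bianchi, Konnov and Pini [2] merged the family $\mathrm{VI}_q$ into a single set-valued variational inequality, and derived from it a penalty scheme for problems with approximately known data. Their results are qualitative, and rest on coercivity or on monotonicity combined with growth conditions. This leaves a basic question. Is a monotone VVI as easy as one scalar problem, or must a method in effect try the weights one by one? Fixing a weight in advance does not settle the matter. It gives only part of the solution set, and without coercivity the chosen $\mathrm{VI}_q$ may have no solution.

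Two special cases are well understood. For scalar monotone problems with Lipschitz constant $L$ and a solution within distance $R$, a residual $\varepsilon$ is reached after $O(LR/\varepsilon)$ evaluations [3], [11], [17], and this order is optimal; see [6], [13], [17], and [18] for randomized methods. When $G$ is a Jacobian, descent methods adjust the weights as they go, and the exponent in their complexity does not depend on $m$ [7], [9]. The lower bounds for multiobjective optimization in [15] come from embedded scalar problems, and their exponents do not depend on $m$ either.

We show that general monotone VVIs behave differently. Let $p=\dim C^*\ge2$, and assume also that $\|G\|\le LR$ at the starting point. For a fixed cone and unrestricted $n$, the complexity of reaching residual $\varepsilon$ is

$$\Theta\big((LR/\varepsilon)^p\big)\qquad\text{as }\varepsilon\to0.$$

This is the cost of solving separately about $(LR/\varepsilon)^{p-1}$ scalar problems, one for each point of a net of weights. In the worst case, warm starts, adaptive weights, randomization and the set-valued reformulation can save only a constant factor, even when $D=\mathbb R^n$. The same exponent governs the approximation of the whole solution set of a strongly monotone problem on a bounded set. Since exact data are a particular case of approximate ones, the lower bounds also apply to the limit problems of [2].

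The main work lies in the lower bounds. A matrix pencil built on Hilbert's inequality sends nearby weights to distant points. To each of these points we attach a hidden chain of directions, and an auxiliary finite game ensures that an evaluation advances at most one chain by one step. A single chain is modelled on the worst-case nonexpansive operator of Park and Ryu [14]. Hiding directions by a random rotation is a standard device [4], [16], and the passage to unconstrained problems uses the homogenization of Andersen and Ye [1].

Section 2 fixes the setting and Section 3 gives the upper bounds. The hard problems are constructed in Section 4, and the lower bounds are derived in Section 5. Section 6 treats explicitly given affine problems.

## 2. Preliminary results

Vectors carry the Euclidean norm and matrices the operator norm. We write $B(x,r)$ for a closed ball, $\mathcal N_D(x)$ for the normal cone, $\mathbf 1$ for a vector of ones, and $e_a$ for a coordinate vector. As in [2], set

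$$C^*=\{q:\langle c,q\rangle\ge0\ \ \forall c\in C\},\quad S(C^*)=\{q\in C^*:\|q\|=1\},\quad P(C^*)=\operatorname{conv}S(C^*),$$

and $F(x)=\{G(x)^\top q:q\in P(C^*)\}$.

**Proposition 2.1.** [2, Remark 2.2 and Proposition 2.3] *For $x\in D$ the following are equivalent: $x$ solves VVI; $x$ solves $\mathrm{VI}_q$ for some $q\in S(C^*)$; $0\in F(x)+\mathcal N_D(x)$.*

Accordingly, we call $x\in D$ an *$\varepsilon$-solution* if its residual

$$\operatorname{res}(x)=\operatorname{dist}\big(0,F(x)+\mathcal N_D(x)\big)$$

is at most $\varepsilon$. The mapping $G$ is *$C$-monotone* if $x\mapsto G(x)^\top q$ is monotone for every $q\in C^*$. We consider two classes of problems, described by a point $x_0\in D$ and positive numbers $L$, $R$ and $\alpha\le L$.

**(A)**
- i. *$G$ is $C$-monotone on $D$;*
- ii. *$G$ is $L$-Lipschitz on $D$, and $\|G(x_0)\|\le LR$;*
- iii. *VVI has a solution in $B(x_0,R)$.*

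**(B)** *Condition* **A** *holds, $D\subseteq B(x_0,R)$, and $x\mapsto G(x)^\top q$ is strongly monotone with modulus $\alpha$ for every $q\in P(C^*)$.*

We use the oracle model of [12]. A *method* knows $C$, $D$, $x_0$ and the constants above. It learns about $G$ through *queries*, each of which returns the whole matrix $G(x)$ at a chosen point $x\in D$. Query points and output are measurable functions of a random seed and of the earlier answers. All other computations are free. A randomized method must succeed with probability at least $2/3$ on every problem of the class, in every dimension $n$.

Throughout, $p$ is the dimension of the linear span of $C^*$, and $d=p-1$. Thus $p=m$ if the closure of $C$ is pointed. If $p=1$, as for the lexicographic cone, VVI is a scalar problem. We therefore assume $p\ge2$.

**Lemma 2.2.** *There are $c_0,\dots,c_d\in\mathbb R^m$ such that*

i. *$\langle c_0,q\rangle\ge1$ for all $q\in P(C^*)$;*

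ii. *for each $t\in[0,1]^d$, some $q\in C^*$ satisfies $\langle c_0,q\rangle=1$ and $\langle c_i,q\rangle=t_i$, $i=1,\dots,d$.*

Proof: An interior point of $C$ has positive scalar product with each point of the compact set $S(C^*)$, so a multiple $c_0$ of it satisfies i. The convex set $\{q\in C^*:\langle c_0,q\rangle=1\}$ has dimension $d$. Hence it contains a parallelotope $\{q^0+\sum_it_iq^i:t\in[0,1]^d\}$ with $q^0,\dots,q^d$ linearly independent. For $i\ge1$, choose $c_i$ with $\langle c_i,q^j\rangle=\delta_{ij}$, $j=0,\dots,d$. □

We fix such vectors and put $\sigma=\max_{0\le i\le d}\|c_i\|\ge1$. For $C=\mathbb R^m_+$ we take $c_0=\mathbf 1$ and $c_i=de_i$, so that $\sigma\le m$.

The next lemma is a variant, with feasible queries, of the fast extragradient estimate of [11] and [3]. We include the short proof.

**Lemma 2.3.** *Let $Y\subseteq B(x_0,R')$ be closed and convex with $x_0\in Y$, and let $g$ be monotone and $L$-Lipschitz on $Y$. With $2k$ evaluations of $g$ on $Y$ one can find $x_k\in Y$ and $r_k\in g(x_k)+\mathcal N_Y(x_k)$ such that $\|r_k\|\le2LR'/k$.*

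Proof: We may assume $L=1$ and $x_0=0$. Let $\Pi$ be the projection onto $Y$, let $\theta_i=i/(i+1)$ and $r_0=0$, and define

$$y_i=\theta_i(x_i-r_i),\qquad x_{i+1}=\Pi\big(\theta_ix_i-g(\Pi y_i)\big),$$

$$w_i=\theta_ix_i-x_{i+1},\qquad r_{i+1}=w_i+g(x_{i+1})-g(\Pi y_i).$$

Then $r_{i+1}\in g(x_{i+1})+\mathcal N_Y(x_{i+1})$, and $\|r_{i+1}-w_i\|\le\|x_{i+1}-y_i\|=\|\theta_ir_i-w_i\|$. With $b_i=(i+1)\langle(i+1)r_{i+1}-ir_i,w_i\rangle$, squaring gives

$$(i+1)^2\|r_{i+1}\|^2-i^2\|r_i\|^2\le2b_i.$$

By monotonicity, $i(i+1)\langle r_{i+1}-r_i,x_{i+1}-x_i\rangle\ge0$. Substituting $i(x_{i+1}-x_i)=-x_{i+1}-(i+1)w_i$ and $(i+1)(x_{i+1}-x_i)=-x_i-(i+1)w_i$, we get

$$(i+1)\langle r_{i+1},x_{i+1}\rangle-i\langle r_i,x_i\rangle\le-b_i.$$

Summation yields $k\|r_k\|^2\le-2\langle r_k,x_k\rangle$. The variational inequality for $g$ on the compact set $Y$ has a solution $\hat x$, and $\langle r_k,x_k-\hat x\rangle\ge0$. Hence $k\|r_k\|^2\le2R'\|r_k\|$. □

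## 3. Upper bounds via scalarization

For $0<\delta\le1$, let $Q_\delta$ be a maximal $\delta$-separated subset of $S(C^*)$. Every point of $S(C^*)$ lies within $\delta$ of $Q_\delta$. Comparing volumes in a spherical shell gives $|Q_\delta|\le2p(1+2/\delta)^{p-1}$.

**Theorem 3.1.**

i. *Under* **A**, *with $\kappa=LR/\varepsilon\ge1$, a deterministic method finds an $\varepsilon$-solution with at most $6p(25\kappa)^p$ queries.*

ii. *Under* **B**, *with $\kappa=L/\alpha$ and $0<\vartheta\le1$, a deterministic method finds a finite set within Hausdorff distance $\vartheta R$ of the solution set with at most $3p(9\kappa/\vartheta)^p$ queries.*

Proof: i. Put $\delta=1/(12\kappa)$, $k=\lceil32\kappa\rceil$ and $Y=D\cap B(x_0,2R)$. Apply Lemma 2.3 to $G(\cdot)^\top q$ for each $q\in Q_\delta$, and return the final point of least residual. This takes at most $2p(25\kappa)^{p-1}\cdot66\kappa$ queries.

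Let $x^*\in B(x_0,R)$ solve $\mathrm{VI}_{q^*}$ with $q^*\in S(C^*)$, and take $q\in Q_\delta$ within $\delta$ of $q^*$. Then

$$r^*:=G(x^*)^\top(q-q^*)\in G(x^*)^\top q+\mathcal N_D(x^*),\qquad\|r^*\|\le2LR\delta.$$

Let $x$ and $r$ be the output of Lemma 2.3 for this $q$, so that $\|r\|\le4LR/k$. By the sum rule for normal cones,

$$r-\theta(x-x_0)\in G(x)^\top q+\mathcal N_D(x)$$

for some $\theta\ge0$, where $\theta=0$ unless $\|x-x_0\|=2R$. In the latter case, monotonicity gives

$$2R^2\theta\le\theta\langle x-x_0,x-x^*\rangle\le\langle r-r^*,x-x^*\rangle\le3R(\|r\|+\|r^*\|).$$

In both cases, $\operatorname{res}(x)\le4\|r\|+3\|r^*\|\le16LR/k+6LR\delta\le\varepsilon$.

ii. For $q\in S(C^*)$, problem $\mathrm{VI}_q$ has a unique solution $x_q$, and $\alpha\|x_q-x_{q'}\|\le2LR\|q-q'\|$. Lemma 2.3 with $Y=D$ and $k=\lceil4\kappa/\vartheta\rceil$ gives a point within $\|r_k\|/\alpha\le\vartheta R/2$ of $x_q$. Doing this for all $q\in Q_\delta$, with $\delta=\vartheta/(4\kappa)$, gives the required set. □

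**Remark 3.2.** In two situations the exponent in assertion i can be made independent of $p$.

i. If every $\mathrm{VI}_q$ has a solution in $B(x_0,R)$, then one weight and $O(\kappa)$ queries suffice. This happens under the coercivity condition **C1** of [2], with exact data and no penalty, when the ball contains the level set appearing in that condition.

ii. Let $G$ be the Jacobian of a mapping $f$. Following [9] (see also [7]), pass from $x$ to the minimizer $x^+$ over $y\in D$ of

$$\max_{q\in P(C^*)}\langle G(x)^\top q,y-x\rangle+\tfrac L2\|y-x\|^2.$$

The optimality conditions give $\operatorname{res}(x^+)\le2L\|x^+-x\|$. They also show that $\langle q,f\rangle$ decreases by at least $\frac L2\|x^+-x\|^2$ for every $q\in P(C^*)$. Under **A**, the convex function $\langle q^*,f\rangle$ can decrease by at most $LR^2$ in total. So $O(\kappa^2)$ queries suffice for every cone.

## 4. A family of hard problems

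We begin with a mapping whose zero moves very fast with a parameter. For an integer $N\ge2$, let $\Delta=\operatorname{diag}(1/N,2/N,\dots,1)$. Let $H$ be the $N\times N$ matrix with zero diagonal and $H_{ab}=1/(a-b)$ for $a\ne b$. It is skew-symmetric. It also satisfies Hilbert's inequality $\|H\|\le\pi$, since it is a Toeplitz matrix whose symbol has modulus $|\pi-\theta|$ on $(0,2\pi)$. For $t\in\mathbb R$ and $s\in\mathbb R^N$, put

$$M_t(s)=H(\Delta-tI)s+\tfrac1N\big(\langle\mathbf 1,s\rangle-1\big)\mathbf 1.$$

**Lemma 4.1.** *For every $t$, the mapping $M_t$ is strongly monotone with modulus $1/(2N)$, and $\langle M_t(s),s\rangle\ge(\|s\|^2-1)/(2N)$. Moreover, $M_{a/N}(e_a)=0$ for $a=1,\dots,N$.*

Proof: The symmetric part of $H(\Delta-tI)$ is

$$\tfrac12(H\Delta-\Delta H)=\tfrac1{2N}(I-\mathbf 1\mathbf 1^\top).\tag{4.1}$$

Hence the linear part of $M_t$ has symmetric part $(I+\mathbf 1\mathbf 1^\top)/(2N)$, and

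$$2N\langle M_t(s),s\rangle=\|s\|^2+(\langle\mathbf 1,s\rangle-1)^2-1.$$

The last assertion is immediate. □

In the rest of this section and in Section 5, we assume $N\ge16p$ and set

$$\beta=\frac1{4N},\qquad\gamma=8\beta,\qquad\mu=\frac\beta8,\qquad\eta=\beta^2,\qquad\rho=5\sqrt p,\qquad\ell=40\sigma.$$

Note that $\gamma\le1/8$, $\gamma^2d\le\beta$ and $\eta N=\beta/4$.

Our variable is $w=(s,y,z)$, with $s=(s_1,\dots,s_d)\in(\mathbb R^N)^d$, $y\in\mathbb R^\nu$ and $z\in\mathbb R$. The dimension $\nu$ will be large, and $e_z$ denotes the unit vector of the coordinate $z$. For $a$ in the grid $A=\{1,\dots,N\}^d$, let $v_a=(e_{a_1},\dots,e_{a_d})$. Then $\|v_a\|^2=d$, and $0\le\langle v_a,v_b\rangle\le d-1$ for $a\ne b$.

Take $N^p$ orthonormal vectors $h_{a,k}\in\mathbb R^\nu$, where $a\in A$ and $1\le k\le N$. We think of $h_{a,1},\dots,h_{a,N}$ as a chain attached to $a$, and put

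$$u_{a,0}=0,\qquad u_{a,k}=N^{-1/2}(h_{a,1}+\dots+h_{a,k}).$$

We now define a finite game. Let $\lambda$ denote a probability vector on its strategies. Each strategy $j$ has a position $\omega_j$ in the space of $w$ and a fee $f_j(\lambda)$. There are two kinds of strategies.

- *Passive strategies* $j=(a,b,k)$, with $a\ne b$ in $A$ and $0\le k\le N$:
$$\omega_j=\Big(\gamma\frac{v_a+v_b}2,\ u_{a,k},\ 0\Big),\qquad f_j=\eta k.$$
- *Leading strategies* $j=(a,k)$, with $a\in A$ and $1\le k\le N$:
$$\omega_j=\Big(\gamma v_a,\ \frac{u_{a,k-1}+u_{a,k}}2,\ 0\Big),\qquad f_j(\lambda)=2\beta+\eta\big(k-\tfrac12\big)+\beta\sum_{l=1}^N\operatorname{sign}(l-k)\,\lambda_{(a,l)}.$$

Here $\operatorname{sign}0=0$. This is the *unmarked* game. The game *marked at* $a^*\in A$ differs in one number: the $z$-coordinate of $\omega_{(a^*,N)}$ is $-2\mu$.

In either game, put $\omega(\lambda)=\sum_j\lambda_j\omega_j$ and define the costs

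$$\psi_j(\lambda,w)=\langle\omega_j,\omega(\lambda)-w\rangle+f_j(\lambda).$$

An *equilibrium at $w$* is a vector $\lambda$ supported on strategies of least cost. This is a variational inequality on a simplex, so equilibria exist.

**Lemma 4.2.** *In either game, $J(w)=(J_s,J_y,J_z):=\omega(\lambda)$ does not depend on the choice of the equilibrium $\lambda$ at $w$. The same holds if the game is restricted to a nonempty set of strategies. The mapping $\Phi(w)=(J_s,\,y-J_y,\,J_z)$ is monotone and $1$-Lipschitz.*

Proof: Let $\lambda,\lambda'$ be equilibria at $w,w'$, and put $J=\omega(\lambda)$, $J'=\omega(\lambda')$. Then $\langle\psi(\lambda,w)-\psi(\lambda',w'),\lambda-\lambda'\rangle\le0$. The fees are affine in $\lambda$ with a skew-symmetric matrix, so this inequality reads

$$\|J-J'\|^2\le\langle J-J',w-w'\rangle.$$

Taking $w=w'$ gives uniqueness, and the argument applies to restricted games too. Finally,

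$$\langle\Phi(w)-\Phi(w'),w-w'\rangle=\langle J-J',w-w'\rangle-2\langle J_y-J_y',y-y'\rangle+\|y-y'\|^2\ge\|\Phi(w)-\Phi(w')\|^2.\quad\square$$

The next lemma is the heart of the construction. Only a leading strategy can bring a new vector $h_{a,k}$ into the value of $J$, and all leading strategies in use belong to one chain.

**Lemma 4.3.** *Let $\lambda$ be an equilibrium of the unmarked game at $w=(s,y,z)$.*

i. *If $\lambda_{(a,b,k)}>0$ and $k\ge1$, then $\langle h_{a,k},y\rangle\ge\eta\sqrt N$.*

ii. *If $\lambda_{(a,k)}>0$ and $k\ge2$, then $\max\{\langle h_{a,k-1},y\rangle,\langle h_{a,k},y\rangle\}\ge\eta\sqrt N$.*

iii. *If $\lambda_{(a,k)}>0$, then $\langle v_a,s\rangle>\langle v_b,s\rangle$ for all $b\ne a$.*

Proof: All positions have nonnegative coordinates along the vectors $h_{a,k}$. Therefore

$$\langle h_{a,k},J_y\rangle\ge\frac{\lambda_{(a,k)}}{2\sqrt N}\ge0.\tag{4.2}$$

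Assertion i follows from (4.2) and

$$0\ge\psi_{(a,b,k)}-\psi_{(a,b,k-1)}=N^{-1/2}\langle h_{a,k},J_y-y\rangle+\eta.$$

In case ii, by (4.2) and $\beta=1/(4N)$,

$$\begin{aligned}0\ge\psi_{(a,k)}-\psi_{(a,k-1)}&=\frac{\langle h_{a,k-1}+h_{a,k},J_y-y\rangle}{2\sqrt N}+\eta-\beta\big(\lambda_{(a,k-1)}+\lambda_{(a,k)}\big)\\&\ge\eta-\frac{\langle h_{a,k-1}+h_{a,k},y\rangle}{2\sqrt N}.\end{aligned}$$

In case iii, compare $(a,k)$ with the average of $(a,b,k-1)$ and $(a,b,k)$. The $y$-components and the terms containing $\eta$ cancel. Both $\langle v_a,J_s\rangle$ and $\langle v_b,J_s\rangle$ lie in $[0,\gamma d]$, and $\gamma^2d\le\beta$. Hence

$$0\ge\frac\gamma2\langle v_a-v_b,J_s-s\rangle+2\beta-\beta\ge\frac\beta2-\frac\gamma2\langle v_a-v_b,s\rangle.\quad\square$$

Let $\Omega=\{w:\|w\|\le4\rho,\ z\ge0\}$.

**Proposition 4.4.** *Let $\nu$ be large enough in terms of $N$ and $p$. Consider a randomized method that evaluates $J$ at $T\le N^p/4$ points of $\Omega$. There are an orthonormal system $(h_{a,k})$ and a point $a^*\in A$ with the following property: with probability at least $7/10$ over the seed, the method receives the same answers from the unmarked game and from the game marked at $a^*$.*

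Proof: Choose the orthonormal system and $a^*$ uniformly at random, independently of each other and of the seed. We define an auxiliary run, which keeps counters $k_a$, $a\in A$, initially zero. The vectors $h_{a,k}$ with $k\le k_a$ are called *exposed*.

At a query $w=(s,y,z)$, if $\langle v_a,s\rangle$ has a unique maximizer $a$ and $k_a<N$, increase $k_a$ by one. Then answer with the value of $J$ in the unmarked game restricted to the strategies $(a,k)$ and $(a,b,k)$ with $k\le k_a$, where $a$ ranges over $A$.

These answers depend only on exposed vectors. The index of the next exposed vector depends only on the seed and on the vectors exposed earlier. Hence, conditionally on the history before a query, each unexposed vector is uniformly distributed on the unit sphere orthogonal to the exposed ones.

Call a query *lucky* if $\langle h_{a,k},y\rangle\ge\eta\sqrt N$ for some vector not exposed before it. By Chebyshev's inequality, a lucky query occurs with probability at most

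$$T\,N^p\,\frac{16\rho^2}{(\nu-N^p)\,\eta^2N},$$

which is at most $1/20$ for large $\nu$. The auxiliary run does not involve $a^*$, and at most $T/N$ counters reach $N$. Thus $k_{a^*}$ reaches $N$ with probability at most $T/N^{d+1}\le1/4$.

Suppose that neither event occurs, and let $\lambda$ be an equilibrium of the full unmarked game at one of the queries. By Lemma 4.3-i, a passive strategy $(a,b,k)$ in its support has $k\le k_a$. If a leading strategy $(a,k)$ is in the support, then $k-1\le k_a$ before the query by Lemma 4.3-ii, and so $k\le k_a$ after it by Lemma 4.3-iii. Therefore $\lambda$ is an equilibrium of the restricted game, and $\lambda_{(a^*,N)}=0$.

At this $\lambda$, marking leaves $\omega(\lambda)$ unchanged. It raises the cost of $(a^*,N)$ by $2\mu z\ge0$ and changes no other cost. So $\lambda$ is also an equilibrium of the marked game. By Lemma 4.2, the three answers agree, and by induction so do the three runs.

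This happens with probability at least $7/10$. By Fubini's theorem we can fix the orthonormal system and $a^*$. □

We now combine the game with the mappings $M_t$. For $t\in\mathbb R^d$, write $M_t(s)=(M_{t_1}(s_1),\dots,M_{t_d}(s_d))$ and

$$g_t(w)=\Phi(w)+\big(5M_t(s)-\gamma s,\ \mu y,\ \mu(z+1)\big).$$

Define a matrix $\Gamma(w)$ with $m$ rows by

$$\Gamma(w)^\top q=\langle c_0,q\rangle\,g_0(w)-5\big(\langle c_1,q\rangle Hs_1,\dots,\langle c_d,q\rangle Hs_d,\ 0,\ 0\big),\qquad q\in\mathbb R^m.$$

For $q\in C^*\setminus\{0\}$, this means

$$\Gamma(w)^\top q=\langle c_0,q\rangle\,g_t(w),\qquad\text{where }t_i=\langle c_i,q\rangle/\langle c_0,q\rangle.\tag{4.3}$$

**Proposition 4.5.**

i. *In either game, $\Gamma$ is $\ell$-Lipschitz, $\|\Gamma(0)\|\le\ell$, and $\Gamma(\cdot)^\top q$ is strongly monotone with modulus $\mu$ for every $q\in P(C^*)$.*

ii. *In a marked game, there are $q^*\in S(C^*)$ and a point $w^*$ with $z$-coordinate $1$ such that $\|(w^*,1)\|\le\rho$ and $\Gamma(w^*)^\top q^*=0$.*

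iii. *In the unmarked game, for each $q\in P(C^*)$ there is a point $w_q$ with $z$-coordinate $0$ such that $\|(w_q,1)\|\le\rho$ and $\Gamma(w_q)^\top q=\langle c_0,q\rangle\mu e_z$.*

Proof: i. We have $5/(2N)-\gamma=1/(2N)\ge\mu$. So strong monotonicity follows from (4.3) and Lemmas 2.2, 4.1 and 4.2. The Lipschitz constant is at most $\sigma(1+\gamma+5(\pi+1)+5\pi)\le\ell$. Also,

$$\|\Gamma(0)\|\le\sigma\big(\|J(0)\|+5\sqrt{d/N}+\mu\big)\le5\sigma.$$

ii. Let $\bar u=(u_{a^*,N-1}+u_{a^*,N})/2$, $y^*=\bar u/(1+\mu)$ and $w^*=(v_{a^*},y^*,1)$. Then $\|(w^*,1)\|^2\le d+3\le\rho^2$. We claim that the unit mass $\lambda$ on $(a^*,N)$ is an equilibrium at $w^*$. Indeed,

$$\omega(\lambda)-w^*=\big(-(1-\gamma)v_{a^*},\ \mu y^*,\ -1-2\mu\big).$$

Add $\gamma(1-\gamma)d$ to all costs. The cost of $(a^*,N)$ is then at most

$$\mu+2\mu(1+2\mu)+2\beta+\eta N\le2\beta+7\mu=3\beta-\mu.$$

For $k<N$, the strategy $(a^*,k)$ has fee at least $3\beta$, hence cost at least $3\beta-\mu$. Every remaining strategy has a nonnegative fee, and the $s$-component of its position has scalar product at most $\gamma(d-\frac12)$ with $v_{a^*}$. Its cost is therefore at least $\gamma(1-\gamma)/2-\mu\ge3\beta-\mu$. This proves the claim.

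Thus $J(w^*)=(\gamma v_{a^*},\bar u,-2\mu)$, and Lemma 4.1 gives $g_t(w^*)=0$ for $t=a^*/N$. Take the weight corresponding to this $t$ in Lemma 2.2-ii, and normalize it.

iii. Take $t$ as in (4.3). In the unmarked game $J_z=0$, so the last component of $g_t(s,y,0)$ equals $\mu$. The first two components form a strongly monotone Lipschitz mapping of $(s,y)$, which has a zero. At this zero, $\|y\|\le\|J_y\|\le1$. Moreover, by Lemma 4.1 and $\|J_s\|\le\gamma\sqrt d$,

$$0=2N\langle J_s+5M_t(s)-\gamma s,s\rangle\ge\|s\|^2-4\sqrt d\,\|s\|-5d.$$

Hence $\|s\|\le5\sqrt d$, and $w_q=(s,y,0)$ satisfies $\|(w_q,1)\|^2\le25d+2\le\rho^2$. □

## 5. Lower bounds

We first treat the approximation of the solution set, where $\Gamma$ can be used almost directly. In this section, $K$ denotes a sufficiently large absolute constant.

**Theorem 5.1.** *Let $\kappa=L/\alpha\ge K\sigma p^2$. Suppose that a randomized method returns, for all problems satisfying* **B**, *a finite set within Hausdorff distance $R/3$ of the solution set. Then it needs at least $(\kappa/(K\sigma p))^p$ queries.*

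Proof: Let $N=\lfloor\kappa/(32000\sigma p)\rfloor\ge16p$, and let $Q$ be the linear map $(s,y,z)\mapsto(s,y,z/\rho)$. Put

$$D=\{(s,y,z):\|(s,y)\|\le\rho,\ 0\le z\le\rho\},\qquad G(x)=\Gamma(Qx)Q,\qquad x_0=0.$$

By Proposition 4.5-i, these problems satisfy **B** with Lipschitz constant $\ell$, radius $\sqrt2\rho$ and modulus $\mu/\rho^2$. Their condition number is $\ell\rho^2/\mu=32000\sigma pN\le\kappa$. After rescaling $x$ and $G$, we may therefore apply the method to them, with $R=\sqrt2\rho$.

In the unmarked case, the $z$-component of $G(x)^\top q$ is positive on $D$ for all $q\in S(C^*)$, so every solution has $z=0$. In a marked case, $Q^{-1}w^*$ is a solution with $z=\rho$. The Hausdorff distance between the two solution sets is thus at least $\rho>2R/3$, and no output is correct for both.

A query of $G$ is answered by one evaluation of $J$ in $\Omega$. Suppose that the method makes at most $N^p/4$ queries. Proposition 4.4 then gives an unmarked and a marked problem on which its outputs agree with probability at least $7/10$. Since $\frac3{10}+\frac13+\frac13<1$, some output is correct for both, a contradiction. Finally, $N^p/4\ge(\kappa/(K\sigma p))^p$. □

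To make even one solution hard to find, we send the hyperplane $z=0$ to infinity. Let $n$ be the dimension of $w$, and let $\tau$ denote the last coordinate of $X\in\mathbb R^{n+1}$. For $g:\mathbb R^n\to\mathbb R^n$ and $X=\tau(w,1)$ with $\tau>0$, put, as in [1],

$$\hat g(X)=\tau\big(g(w),\,-\langle g(w),w\rangle\big).$$

Then $\langle\hat g(X),X\rangle=0$, and for $X'=\tau'(w',1)$,

$$\langle\hat g(X),X'-X\rangle=\tau\tau'\langle g(w),w'-w\rangle.\tag{5.1}$$

In particular, $\hat g$ is monotone on $\{\tau>0\}$ whenever $g$ is monotone. To obtain a Lipschitz mapping on the whole space, set

$$\chi(X)=\min\Big\{1,\Big(\frac{4\rho\tau}{\|X\|}-1\Big)_+\Big\},\qquad\varphi(X)=\tfrac12\big(\|X\|-\rho\tau\big)_+^2.$$

Let $Eg=\chi\hat g$ for $\tau>0$, and $Eg=0$ for $\tau\le0$. The operation $E$ is linear in $g$, and $\varphi$ is convex. Both $Eg$ and $\nabla\varphi$ are positively homogeneous of degree one. If $0<\|X\|\le\rho\tau$, then $Eg(X)=\hat g(X)$ and $\nabla\varphi(X)=0$.

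**Lemma 5.2.** *Let $g$ be $\ell$-Lipschitz with $\|g(0)\|\le\ell$. Then $Eg$ and $\nabla\varphi$ are Lipschitz on $\mathbb R^{n+1}$, with constants $112\rho^2\ell$ and $6\rho^2$. If $g$ is monotone, so is $Eg+576\rho^4\ell\,\nabla\varphi$.*

Proof: Both mappings are continuous, and locally Lipschitz away from $0$. It therefore suffices to estimate their Jacobians almost everywhere.

The mapping $Eg$ vanishes outside the cone $\|X\|<4\rho\tau$. In this cone, $\|(w,1)\|\le4\rho$ and $\|g(w)\|\le8\rho\ell$. Thus $w\mapsto(g(w),-\langle g(w),w\rangle)$ is bounded by $32\rho^2\ell$, and its Jacobian by $12\rho\ell$. The Jacobian of $X\mapsto w$ is bounded by $4\rho/\tau$. Hence

$$\|\nabla\hat g\|\le80\rho^2\ell,\qquad\|\hat g\|\,\|\nabla\chi\|\le8\rho\ell\|X\|\cdot\frac{4\rho}{\|X\|}=32\rho^2\ell.\tag{5.2}$$

Since $\nabla(Eg)=\chi\nabla\hat g+\hat g\,\nabla\chi^\top$, the first Lipschitz bound follows.

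Where $\|X\|>\rho\tau$, put $\xi=X/\|X\|$ and $\theta=1-\rho\tau/\|X\|\le1+\rho$. For a vector $V$, let $V^\perp=V-\langle V,\xi\rangle\xi$. Then

$$\langle\nabla^2\varphi\,V,V\rangle=\langle\xi-\rho e_{n+1},V\rangle^2+\theta\|V^\perp\|^2\le6\rho^2\|V\|^2.$$

This gives the second bound.

Where $\nabla\chi\ne0$, we have $\theta\ge\frac12$. From $\theta\langle V,\xi\rangle=\langle\xi-\rho e_{n+1},V\rangle+\rho\langle e_{n+1},V^\perp\rangle$ we then obtain

$$\|V\|^2\le8\langle\xi-\rho e_{n+1},V\rangle^2+9\rho^2\|V^\perp\|^2\le18\rho^2\langle\nabla^2\varphi\,V,V\rangle.$$

If $g$ is monotone, the quadratic form of $\chi\nabla\hat g$ is nonnegative. By (5.2) and $576=32\cdot18$, so is that of $\hat g\,\nabla\chi^\top+576\rho^4\ell\,\nabla^2\varphi$. □

We can now prove the main result.

**Theorem 5.3.** *Let $\kappa=LR/\varepsilon\ge K\sigma^2p^5$. Suppose that a randomized method finds an $\varepsilon$-solution of all problems satisfying* **A** *with $D=\mathbb R^n$. Then it needs at least*

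$$\Big(\frac{\kappa}{K\sigma^2p^4}\Big)^p$$

*queries.*

Proof: Let $N\ge16p$, to be chosen below. For either game, define $\widetilde G$ on $\mathbb R^{n+1}$ by

$$\widetilde G(X)^\top q=E\big(\Gamma(\cdot)^\top q\big)(X)+576\rho^4\ell\,\langle c_0,q\rangle\nabla\varphi(X),\qquad q\in\mathbb R^m.$$

By Lemma 2.2-i, Proposition 4.5-i and Lemma 5.2, $\widetilde G$ is $C$-monotone. It is positively homogeneous, and Lipschitz with constant $L_0=4000\sigma\rho^6\ell$.

Identify the hyperplane $\{X:\langle X,e_z\rangle=1\}$ with $\mathbb R^n$, with origin $x_0=e_z$. Let $G$ be the restriction of $\widetilde G$ to this hyperplane, with the column of the coordinate $z$ deleted. Then $G$ is $C$-monotone and $L_0$-Lipschitz, and $\|G(x_0)\|\le L_0$.

*A marked problem satisfies* **A**. The point $X^*=(w^*,1)$ lies in the hyperplane, and $\|X^*\|\le\rho$. So $\widetilde G(X^*)^\top q^*=0$ by Proposition 4.5-ii. Hence **A** holds with constants $L_0$ and $R_0=\rho$.

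*The unmarked problem has residual at least $\mu/\rho$ everywhere.* Fix $q\in P(C^*)$ and put $X_q=(w_q,1)$. By Proposition 4.5-iii,

$$\|X_q\|\le\rho,\qquad\langle X_q,e_z\rangle=0,\qquad\widetilde G(X_q)^\top q=\langle c_0,q\rangle\mu e_z.$$

Let $X$ be in the hyperplane and let $\theta>0$. Monotonicity at the points $X$ and $\theta X_q$, together with homogeneity, gives

$$\langle\widetilde G(X)^\top q,X\rangle-\theta\langle\widetilde G(X)^\top q,X_q\rangle-\theta\langle c_0,q\rangle\mu\ge0.$$

Letting $\theta\to\infty$, we get $\langle\widetilde G(X)^\top q,X_q\rangle\le-\mu$. Since $X_q$ is orthogonal to $e_z$, it follows that $\|G(X)^\top q\|\ge\mu/\rho$.

*The two problems are hard to distinguish.* Rescale variables and values so that the constants $L_0,R_0$ become $L,R$. The residual of the unmarked problem then exceeds $\varepsilon$ everywhere, provided that

$$\kappa>L_0R_0\rho/\mu=K_0\sigma^2p^4N,$$

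where $K_0$ is an absolute constant. Take $N=\lfloor\kappa/(2K_0\sigma^2p^4)\rfloor$, which is at least $16p$ if $K\ge32K_0$.

Suppose that the method makes at most $N^p/4-1$ queries, and add one more at its output. If $\|X\|\ge4\rho\tau$, the value $G(X)$ does not depend on the game. Otherwise $X=\tau(w,1)$ with $\|w\|\le4\rho$ and $z=1/\tau>0$, so $G(X)$ is computed from one value of $J$ on $\Omega$.

By Proposition 4.4, there is a marked problem on which, with probability at least $7/10$, all answers agree with those of the unmarked problem. This includes the answer at the output, whose residual then exceeds $\varepsilon$. So the method fails on a problem satisfying **A**, a contradiction. Finally, $N^p/4-1\ge(\kappa/(K\sigma^2p^4))^p$. □

Together with Theorem 3.1, these results determine the complexity for every ordering cone with $p\ge2$.

**Corollary 5.4.** *Fix $C$ with $p=\dim C^*\ge2$, and let $n$ be unrestricted. For deterministic and randomized methods alike:*

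i. *finding an $\varepsilon$-solution under* **A** *takes $\Theta((LR/\varepsilon)^p)$ queries as $LR/\varepsilon\to\infty$;*

ii. *approximating the solution set within $R/3$ under* **B** *takes $\Theta((L/\alpha)^p)$ queries as $L/\alpha\to\infty$.*

**Remark 5.5.** For $C=\mathbb R^m_+$, Theorem 5.3 gives the bound $(\kappa/(Km^6))^m$ for $\kappa\ge Km^7$. Hence no method is polynomial in both $m$ and $LR/\varepsilon$, in contrast with the case of Jacobians in Remark 3.2-ii. The proof uses $n=O(pN^{2p+3})$ variables, and we make no claim for fixed $n$.

## 6. Affine problems

The growth of the exponent with $m$ is not a consequence of hiding the data. The same pencil yields hard problems that are given explicitly. We use the following known facts. Deciding whether a graph on $N$ vertices has a clique of size $d$ is NP-hard. Under the exponential time hypothesis, it cannot be done in time $f(d)N^{o(d)}$ for any computable function $f$ [5].

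**Theorem 6.1.** *Let $C=\mathbb R^m_+$, let $D$ be a polyhedron, and let the rows of $G$ be affine mappings with skew-symmetric matrices, all data being rational. With $m$ as part of the input, deciding whether VVI has a solution is NP-hard. Under the exponential time hypothesis, it cannot be done in time $f(m)\,\Lambda^{o(m)}$, where $\Lambda$ is the input length and $f$ is computable.*

Proof: Take a simple graph on $\{1,\dots,N\}$ with at least one edge, an integer $2\le d\le N$, and $m=d+1$. Let $Z$ be the polytope of points $w=(s,y,z)$ described as follows:

- each of $s_1,\dots,s_d$ is a probability vector in $\mathbb R^N$;
- for each pair $i<j$, the block $y_{ij}\ge0$ is indexed by the ordered pairs $(a,b)$ of adjacent vertices, and $\langle\mathbf 1,y_{ij}\rangle\le1$;
- $0\le z\le1$.

Define a linear map $U$ by $(Us)_{ij,ab}=s_{i,a}+s_{j,b}$. By (4.1), the matrix $W_t=2NH(\Delta-tI)+\mathbf 1\mathbf 1^\top-I$ is skew-symmetric for each real $t$. It satisfies $W_{a/N}e_a=\mathbf 1-e_a$. For $t\in\mathbb R^d$, put

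$$g_t(w)=\Big((d-1)(W_{t_i}s_i)_{i=1}^d+U^\top y,\quad\tfrac{7+z}4\mathbf 1-Us,\quad\tfrac14\big(\tbinom d2-\tfrac12-\langle\mathbf 1,y\rangle\big)\Big).$$

This mapping is affine with a skew-symmetric matrix. Therefore $\hat g_t$ is linear and skew-symmetric.

The set $D=\{\tau(w,1):w\in Z,\ \tau z=1\}$ is a polyhedron, described by the homogenized constraints of $Z$ and $\langle X,e_z\rangle=1$. As rows of $G$, take the restrictions of $\hat g_t$ to $D$, with the $z$-component deleted, for $t=de_1,\dots,de_d,0$. Their convex combinations correspond to the parameters $t$ in a simplex containing $[0,1]^d$.

The points with $z>0$ are dense in $Z$. Hence, by (5.1) and Proposition 2.1, VVI is solvable exactly when, for some such $t$, the variational inequality for $g_t$ on $Z$ has a solution with $z>0$.

Suppose that $a_1,\dots,a_d$ is a clique. Take $t_i=a_i/N$, $s_i=e_{a_i}$, $y_{ij}=e_{(a_i,a_j)}$ and $z=1$. Each $s_i$-component of $g_t$ equals $(d-1)\mathbf 1$. The $y$-component is nonnegative and vanishes on the support of $y$. The $z$-component is negative. So this point is a solution.

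Conversely, at a solution with $z>0$, the $z$-component of $g_t$ is nonpositive. Hence $\langle\mathbf 1,y\rangle\ge\binom d2-\frac12$, and every block $y_{ij}$ has a positive entry, say at $(a,b)$. The corresponding component of $g_t$ is nonpositive, so $s_{i,a}+s_{j,b}\ge7/4$, and both terms are at least $3/4$. Each $s_i$ has at most one entry that large; call its index $a_i$. The vertices $a_1,\dots,a_d$ are then pairwise adjacent.

The construction takes time polynomial in $N$, and both assertions follow. □

## References

[1] Andersen, E.D., and Ye, Y.: On a homogeneous algorithm for the monotone complementarity problem. Math. Program. 84, 375–399 (1999)

[2] Bianchi, M., Konnov, I.V., and Pini, R.: Limit vector variational inequality problems via scalarization. J. Global Optim. 72, 579–590 (2018)

[3] Cai, Y., Oikonomou, A., and Zheng, W.: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In: Proc. ICML (2024); arXiv:2206.05248

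[4] Carmon, Y., Duchi, J.C., Hinder, O., and Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71–120 (2020)

[5] Chen, J., Huang, X., Kanj, I.A., and Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. System Sci. 72, 1346–1367 (2006)

[6] Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Proc. COLT (2020); arXiv:2002.08872

[7] Fliege, J., Vaz, A.I.F., and Vicente, L.N.: Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw. 34, 949–959 (2019)

[8] Giannessi, F. (ed.): Vector Variational Inequalities and Vector Equilibria. Kluwer, Dordrecht (2000)

[9] Graña Drummond, L.M., and Iusem, A.N.: A projected gradient method for vector optimization problems. Comput. Optim. Appl. 28, 5–29 (2004)

[10] Lee, G.M., Kim, D.S., Lee, B.S., and Yen, N.D.: Vector variational inequality as a tool for studying vector optimization problems. Nonlinear Anal. 34, 745–765 (1998)

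[11] Lee, S., and Kim, D.: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In: Proc. NeurIPS (2021)

[12] Nemirovsky, A.S., and Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[13] Ouyang, Y., and Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 1–35 (2021)

[14] Park, J., and Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proc. ICML (2022)

[15] Sampaio, P.R.: Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550 (2025)

[16] Woodworth, B., and Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Proc. NeurIPS (2016)

[17] Yoon, T., and Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: Proc. ICML (2021)

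[18] Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H., and Lin, Z.: Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462 (2026)
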